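# Truthful Slot Exchange in Ground Delay Programs: Procedures and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Ground Delay Program, the Compression procedure exchanges arrival slots between airlines so that no usable slot stays empty. It relies on information that airlines can misstate. We study how much of its delay savings a strategy-proof exchange without side payments can retain. The program has $n$ equally spaced slots, and each airline has linear delay costs, at most $k$ flights, and at most $k$ slots. Suppose first that no airline may ever be worse off than with its own slots. Then, already for $k=3$, every strategy-proof procedure, randomized or not, saves only a constant amount of delay on some instance where Compression saves $n-1$. Suppose instead that this guarantee is required only in expectation. Provided that final assignments are binding and that flights cannot be declared ready earlier than they are, we give two polynomial-time strategy-proof procedures. One retains a fraction $1/(18(1+\lceil\log_2 k\rceil))$ of the savings on every instance. The other loses at most $3kn$ units of delay, which is optimal up to a constant factor when $k\ge3$ and $n/k$ is large enough.

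**Keywords:** ground delay programs; collaborative decision making; mediated bartering; strategy-proofness

## 1. INTRODUCTION

When bad weather reduces an airport's arrival capacity, the Federal Aviation Administration (FAA) rations the remaining slots through a *Ground Delay Program* (GDP). Under *Collaborative Decision Making* (CDM), each airline owns the slots it receives and may distribute them among its flights. Cancelations and delays leave some slots unusable by their owners, and the *Compression* procedure passes these to other airlines. The arrangement has three aims: airlines should report accurately, ownership should be respected, and capacity should not be wasted.

Vossen and Ball [14] represented Compression by an optimization model and interpreted it as bartering, with the FAA as mediator. They pointed out that the mediator's criterion will influence the offers it receives. They also proposed richer exchanges, with airline-specified flight orderings, other objectives, and multi-slot trades (see also [15]). Their analysis takes the airlines' information as given, which leaves open how far any mediator can meet the three aims together.

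Schummer and Vohra [13] showed that Compression is incentive compatible in a model that compares schedules flight by flight, although it can reward an airline for withholding a vacant slot. The work closest to ours is that of Schummer and Abizada [12], who introduced delay costs. They showed that incentives conflict with Pareto efficiency. Among deterministic rules that conform to the FAA's design constraints, they found that full truthfulness about arrival times is unattainable, and they constructed rules with a weaker property. Truthful landing markets exist if airlines pay for slots [9], whereas strategy-proof barter is known to be very restrictive [2]. These results do not say how much delay truthfulness costs in a GDP. Questions of that kind are the subject of approximate mechanism design without money [10], and have been studied for kidney exchange and other barter markets [1, 3].

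Our objective is to quantify this cost. The answer depends on the sense in which ownership is guaranteed.

- If ownership is guaranteed in every outcome, no positive fraction of Compression's savings can be ensured. This holds with one canceled flight and at most three flights per airline (Theorem 4.2).
- If ownership is guaranteed in expectation, a fraction of order $1/(1+\log k)$ can always be retained, where $k$ bounds the size of an airline (Theorem 3.4).
- Under the same guarantee, the loss can instead be limited to $3k$ units of delay per slot (Theorem 3.3). A loss of order $k$ per slot is unavoidable when $k\ge3$ and the program is long enough (Theorem 4.1).

All results concern linear delay costs and exchanges without payments. The two procedures also require that assignments be binding and that an airline cannot understate a flight's earliest arrival time. The impossibility results hold with or without these two restrictions.

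Section 2 describes the model. Section 3 develops the procedures, and Section 4 establishes the limits.

## 2. SLOT EXCHANGE IN A GDP

We use the following notation:

- $1,\dots,n$, the arrival slots, where slot $t$ is at time $t$ and holds one flight. Any number of flights may land at time $n+1$, after the program ends;
- $S_a$, the slots owned by airline $a$. These sets partition the slots;
- $F_a$, the flights of airline $a$, with $F=\bigcup_aF_a$;
- $k$, an upper bound on every $|S_a|$ and $|F_a|$;
- $e_f\in\{1,\dots,n+1\}$, the earliest arrival time, or *ready time*, of flight $f$;
- $w_f\ge0$, the cost per unit of delay, or *weight*, of flight $f$.

Ready times and weights are private, and everything else is public. A canceled flight has $e_f=n+1$ and $w_f=0$. An *open* slot belongs to an airline whose only flight is canceled.

A *schedule* gives each flight a time $t_f\ge e_f$ and uses each slot at most once. The cost to airline $a$ is $\sum_{f\in F_a}w_ft_f$. If $X^t$ is the set of flights that have landed by time $t$, then

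$$t_f=n+1-|\{t\le n: f\in X^t\}|. \tag{1}$$

### 2.1. Substitution and Compression

For a set $X$ of flights, let $X[s]$ be the number of its members with $e_f\ge s$. A *cap for time $t$* is a function $u$ on $\{1,\dots,t+1\}$, with nonnegative integer or infinite values, such that $u(t+1)=0$. We say that $X$ *obeys* $u$ if $X[s]\le u(s)$ for all $s$.

Since these constraints are nested, the sets that obey a cap form a matroid [11]. The greedy algorithm, which scans the flights and keeps each one that fits, therefore finds a largest such set. If it scans by decreasing weight, this set also has maximum weight.

Given a set $S$ of slots and an ordering of some flights, the *priority schedule* gives each flight in turn the earliest free slot of $S$ that it can meet. A flight that finds none lands at $n+1$.

LEMMA 2.1: For every $t\le n$, the flights that land by time $t$ in the priority schedule are those kept by the greedy algorithm, in the same order, under the cap $u(s)=|S\cap[s,t]|$.

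PROOF: We use induction on the order. If $f$ lands by time $t$, then $f$ and the flights kept so far occupy distinct slots up to $t$, so they obey $u$. If $e_f>t$, then $f$ neither lands by $t$ nor is kept.

In the remaining case, all slots of $S\cap[e_f,t]$ are taken. Let $s\le e_f$ be the least index for which all slots of $S\cap[s,t]$ are taken. Either $s=1$ or $s-1$ is a free slot of $S$. Hence every occupant of $S\cap[s,t]$ has ready time at least $s$. The constraint at $s$ is tight, and $f$ is rejected. □

By (1), every priority schedule minimizes total delay on its slots, and the one ordered by decreasing weight also minimizes cost. In the *baseline*, each airline uses this latter schedule on its own slots. This is the best it can achieve by substitution.

The *savings* of a schedule are the reduction in $\sum_f t_f$ relative to the baseline. Let $r^t$ be the largest number of flights that can land by time $t$. Let $r_a^t$ be the corresponding number for airline $a$ on its own slots. The largest possible savings are

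$$\Delta=\sum_{t=1}^nG^t,\qquad G^t=r^t-\sum_ar_a^t. \tag{2}$$

A schedule in which no flight can move to an earlier empty slot is the priority schedule for the order of its own landing times. Thus $\Delta$ is the amount saved by Compression, or by any other procedure that fills all usable slots.

### 2.2. Incentives and Ownership

An *exchange procedure* maps reported ready times and weights to a lottery over schedules. We place no restriction on the trades it carries out.

An airline may report any weights. It may report any ready time for a flight of true weight zero, so it can conceal a cancelation. For its other flights, it may report any time that is not earlier than the true one. This one-sided restriction is common in online auctions [6], and we return to it in Section 3.4. The assignment of flights to slots is binding.

A procedure is

- *strategy-proof* if truthful reporting minimizes each airline's expected cost, whatever the others report;
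- *individually rational* if a truthful airline's expected cost never exceeds its baseline cost;
- *ex post individually rational* if its cost is at most its baseline cost in every schedule of positive probability.

The savings of a procedure are its expected savings under truthful reports.

Suppose that every airline has one slot and one flight, which is ready by that slot. The priority schedule in slot order then has all three properties and saves $\Delta$. The difficulties below arise when airlines have several flights.

## 3. OPTIMIZATION MODELS FOR TRUTHFUL EXCHANGE

### 3.1. Decomposition by Time

By (1), an airline's cost is a sum of $n$ terms, one for each time $t$, that depend on which flights have landed by $t$. In a schedule these sets are nested. Our approach rests on the observation that a randomizing mediator may ignore this nesting and solve $n$ separate problems. The following lemma is a form of the polymatroid description of achievable waiting times in a queue (see [4]).

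LEMMA 3.1: For $t=1,\dots,n$, let $x^t\in[0,1]^F$ satisfy

$$\sum_{f:\,e_f\ge s}x^t_f\le t-s+1\qquad\text{for } s=1,\dots,t+1. \tag{3}$$

Then there is a lottery over schedules in which each flight has expected landing time $n+1-\sum_tx_f^t$. It can be computed in polynomial time.

PROOF: Let $\mathcal P$ be the convex hull of the vectors $(n+1-t_f)_{f\in F}$ over all schedules, and let $y=\sum_tx^t$. Suppose that $y\notin\mathcal P$. Then $v\cdot y>\max_{p\in\mathcal P}v\cdot p$ for some vector $v$. Any flight can be moved to time $n+1$, so replacing the negative entries of $v$ by zero leaves the right side unchanged. It does not reduce the left side, so we may assume $v\ge0$.

The constraints (3) are nested, hence totally unimodular. Thus $v\cdot x^t$ is at most the largest $v$-weight of a set obeying the cap $t-s+1$. By Lemma 2.1, the priority schedule ordered by $v$ attains this weight for all $t$ at once. Summing over $t$ and using (1) gives a contradiction.

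To compute the lottery, we find a fractional assignment with the required means by linear programming, and decompose it into integral assignments. □

Let $\kappa_a^t(s)=|S_a\cap[s,t]|$. We consider the class of procedures shown in Fig. 1.

> **Step 1.** For each airline $a$ and time $t$, use only the reports of the *other* airlines to choose a distribution over caps $u\ge\kappa_a^t$.
>
> **Step 2.** Under each of these caps, apply the greedy algorithm to $F_a$ in order of decreasing reported weight. Let $x_f^t$ be the probability that $f$ is kept.
>
> **Step 3.** Draw a schedule from the lottery of Lemma 3.1.

**Figure 1.** A cap procedure.

LEMMA 3.2: A cap procedure that satisfies (3) for all reports is strategy-proof and individually rational. Its savings are $\sum_t\sum_a(\mathbb E|X_a^t|-r_a^t)$, where $X_a^t$ is the set kept in Step 2.

PROOF: The expected cost of airline $a$ is $(n+1)w(F_a)-\sum_t\mathbb E\,w(X_a^t)$, where $w(X)$ is the true total weight of $X$. The airline cannot influence its caps.

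Under any report, the flights of positive true weight in $X_a^t$ also obey the cap at their true ready times, since these are no later than the reported ones. The truthful report yields a maximum-weight set obeying the cap, so it is optimal. Since $u\ge\kappa_a^t$, this set weighs at least as much as the set landed by time $t$ in the baseline. This proves individual rationality. The formula for the savings follows from (1). □

It remains to choose caps that are jointly feasible and generous. For the rest of Sections 3.1–3.3 we fix $t$, omit it from the notation, and disregard flights with $e_f>t$.

Let $L_a$ be the set kept by the greedy algorithm under $\kappa_a$ when $F_a$ is scanned by decreasing *ready time*. Then $L_a[s]$ is the maximum of $X[s]$ over sets $X\subseteq F_a$ that obey $\kappa_a$. Put $U_a=F_a\setminus L_a$, and let $L$ and $U$ be the unions of these sets. We list $U$ by increasing ready time, breaking ties by airline index and then by flight index. We also define:

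- $\sigma_a(s)=\kappa_a(s)-L_a[s]\ge0$, the slack of airline $a$;
- $\sigma(s)=\sum_a\sigma_a(s)=t-s+1-L[s]$, the total slack;
- $D_a(s)$, the number of flights in $U\setminus U_a$ that would precede a flight of $a$ with ready time $s$;
- $G_a$, the value of $G$ after the flights and slots of $a$ are removed.

The function $D_a$ is nondecreasing. None of $D_a$, $G_a$, and $\sigma-\sigma_a$ depends on the report of $a$.

We need three facts. First, the matroid property allows $L$ to be extended by $G$ flights of $U$ to a set that can land by time $t$. Replacing these by the first $G$ flights of the list, denoted $U^*$, only makes ready times earlier. Hence

$$U^*[s]\le\sigma(s)\qquad\text{for all }s. \tag{4}$$

Second, removing airline $a$ reduces $r$ by at least $r_a$ and by at most $|F_a|+|S_a|$. Hence

$$G-2k\le G_a\le G. \tag{5}$$

Third, suppose that $u(s)=\kappa_a(s)$ for all $s>c$, where $0\le c\le t$, and let $E_a=\{f\in U_a:e_f\le c\}$. Then every $X\subseteq F_a$ that obeys $u$ satisfies

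$$X[s]\le L_a[s]+E_a[s]\qquad\text{for all }s. \tag{6}$$

Indeed, the members of $X$ with ready time above $c$ obey $\kappa_a$, which gives (6) for $s>c$. The case $s\le c$ follows because $L_a\cup E_a$ contains every flight of $a$ with ready time at most $c$.

### 3.2. An Exchange with Small Additive Loss

The first procedure admits flights from the front of the list, and stops early enough that no airline needs to be consulted about its own cutoff. Giving up marginal trades to obtain truthfulness goes back to McAfee [8]. For $s\le t$, airline $a$ receives the cap

$$u(s)=\begin{cases}\infty&\text{if }D_a(s)+k\le G_a,\\ \kappa_a(s)&\text{otherwise.}\end{cases} \tag{7}$$

THEOREM 3.3: In the model of Section 2, with binding assignments and no understated ready times, the cap procedure (7) is strategy-proof and individually rational. It runs in polynomial time and saves at least $\Delta-3kn$.

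PROOF: Let $c$ be the largest $s$ with $u(s)=\infty$, or 0 if there is none, and define $E_a$ as in (6). A flight $f\in E_a$ has position at most $D_a(e_f)+k\le G_a\le G$ in the list. Thus every $E_a$ is contained in $U^*$. By (6) and (4),

$$\sum_aX_a[s]\le L[s]+U^*[s]\le t-s+1.$$

Hence (3) holds and Lemma 3.2 applies.

The set $L_a\cup E_a$ obeys $u$, so $|X_a|\ge r_a+|E_a|$. If $f\in U_a$ has position at most $G-3k$, then $D_a(e_f)+k\le G-2k\le G_a$, so $f\in E_a$. Therefore $\sum_a|E_a|\ge G-3k$. Summing over $t$ and using (2) gives the bound on the savings. All steps take polynomial time. □

### 3.3. An Exchange with a Guaranteed Share of the Savings

The cap (7) achieves nothing when $G<k$. In that case the savings may depend on a long chain of airlines, each of which is indispensable. If we randomly divided the airlines into lenders and borrowers of slack, we would almost always break such a chain. Lemma 3.1, however, requires feasibility only on average, so every airline can serve in both roles.

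Let $J=1+\lceil\log_2k\rceil$. With probability $2/3$, airline $a$ receives the cap $\kappa_a$. With probability $1/3$, we choose $j$ uniformly from $\{0,\dots,J-1\}$, set $K=\max\{\lceil G_a/3\rceil,2^j\}$, and use for $s\le t$ the cap

$$u(s)=\begin{cases}\kappa_a(s)+K&\text{if }D_a(s)<K\text{ and }\sigma(s)-\sigma_a(s)\ge K,\\ \kappa_a(s)&\text{otherwise.}\end{cases} \tag{8}$$

THEOREM 3.4: Under the assumptions of Theorem 3.3, this cap procedure is strategy-proof and individually rational. It runs in polynomial time and saves at least $\Delta/(18J)$.

PROOF: There are at most $J+1$ caps for each airline and time. By Lemma 3.2, it suffices to prove the following two statements.

- *The constraints (3) hold.*

Fix $s$. Let $z_a$ be the largest value of $\max\{0,X_a[s]-\kappa_a(s)\}$ over the $J$ caps (8). We claim that $\sum_az_a\le2\sigma(s)$.

For each airline with $z_a>0$, fix a cap that attains $z_a$, with parameter $K_a$. This cap was raised at $s$, so $z_a\le K_a\le\sigma(s)$. Let $E_a=\{f\in U_a:D_a(e_f)<K_a\}$. By (6) and $L_a[s]\le\kappa_a(s)$, we also have $z_a\le|E_a|$.

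If there is no such airline, the claim is trivial. Otherwise, let $f$ be the last flight of the list that lies in one of these sets, and let $b$ be its airline. All flights in the other sets precede $f$. Thus

$$\sum_az_a\le D_b(e_f)+z_b<2K_b\le2\sigma(s),$$

as claimed. Under the cap $\kappa_a$ we have $X_a[s]\le L_a[s]$. The left side of (3) is therefore at most

$$\tfrac23L[s]+\tfrac13\bigl(t-s+1+2\sigma(s)\bigr)=t-s+1.$$

- *We have $\sum_a(\mathbb E|X_a|-r_a)\ge G/(18J)$.*

Every cap gives $|X_a|\ge r_a$, so we may assume $G\ge1$. Put $K^*=\lceil G/3\rceil$. By (5), $K^*-k\le\lceil G_a/3\rceil\le K^*$.

Each airline has a value of $j$ for which $K^*/2\le K\le K^*$. If $K^*\ge2k$, we take $j=0$. Otherwise we take the largest $j$ with $2^j\le K^*$, which is at most $J-1$.

Let $H$ consist of the first $\lceil K^*/2\rceil$ flights of the list, and let $H_a=H\cap F_a$. For the value of $j$ just chosen we have $|H|\le K$. We show that $L_a\cup H_a$ obeys (8). Only indices $s$ with $H_a[s]>0$ need checking.

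For such an index, $D_a(s)<|H|\le K$. Moreover, all flights of $U^*$ from position $|H|$ onward have ready time at least $s$. By (4) and $G\ge3K^*-2$,

$$\sigma(s)\ge G-|H|+1\ge2K-1.$$

Thus either $\sigma_a(s)\ge K$, or $\sigma(s)-\sigma_a(s)\ge K$ and the cap is raised. In both cases $u(s)\ge L_a[s]+K\ge L_a[s]+H_a[s]$.

It follows that $|X_a|\ge r_a+|H_a|$ with probability at least $1/(3J)$. Since $\sum_a|H_a|=|H|\ge G/6$, the statement follows. □

### 3.4. Implications

Both procedures use the weights only to order each airline's own flights. An airline therefore submits only its earliest arrival times and a ranking, which is the input suggested in [14, Section 3.4]. It gains nothing by concealing a cancelation, inventing a delay, or distorting the ranking.

The restriction on understating ready times matters, because the list $U$ favors flights that are ready early. It can be dropped at a small price if, as in [12], assigning an operating flight to a slot it cannot meet is infinitely costly. With probability $\epsilon$, the mediator picks a flight uniformly at random, lands it at its reported ready time, and lands all others at $n+1$. An understated ready time then has infinite expected cost, and no other misreport helps in this event. The modified procedure is strategy-proof against all reports. Individual rationality and the savings bounds hold up to errors proportional to $\epsilon$.

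Binding assignments matter as well. We do not claim that these procedures remain strategy-proof if airlines can substitute flights after the lottery is drawn.

## 4. LIMITS OF INTER-AIRLINE BARTERING

Both constructions in this section use the same idea. When the mediator fills every usable slot, an airline can force a trade by declaring a flight late. A strategy-proof mediator must then offer a trade at least as good to an airline that reports truthfully. With two such trades on different terms, the airlines are in effect bargaining, and each can gain by appearing inflexible. A similar obstacle is familiar from bilateral trade [5].

### 4.1. Ownership in Expectation

THEOREM 4.1: There is a constant $c>0$ with the following property. For all $k\ge3$ and $n\ge k/c$, every strategy-proof, individually rational procedure saves at most $\Delta-ckn$ on some instance.

PROOF: Let $h=\lfloor k/3\rfloor$. The program begins with three blocks:

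- block I, with $2h$ open slots;
- block II, with $2h$ slots owned by airline $B$;
- block III, with $h$ slots owned by airline $A$.

Every later slot belongs to a single-flight airline whose flight has weight 1 and is ready exactly at that slot. Individual rationality keeps these flights in place.

Airline $A$ has three groups $a_1,a_2,a_3$ of $h$ flights each, and $B$ has three such groups $b_1,b_2,b_3$. Table 1 lists the reports we use. An entry gives the block at whose start the group is ready, followed by its weight. A dash denotes ready time $n+1$ and weight 0.

| Report | $a_1$ | $a_2$ | $a_3$ | Report | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|---|---|---|
| $A_3$ | II, 1 | II, 1 | II, 1 | $B_0$ | I, 0 | I, 0 | III, 1 |
| $A_3^*$ | III, 1 | II, 0 | II, 0 | $B_1$ | II, 1 | I, 0 | III, 1 |
| $A_2$ | II, 1 | II, 1 | – | $B_2$ | I, 0 | II, 1 | III, 1 |
| $A_2^*$ | III, 1 | II, 0 | – | $B_3$ | II, 1 | II, 1 | III, 3 |
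| | | | | $B_3^*$ | – | – | III, 3 |

**Table 1.** Reports used in Theorem 4.1.

Suppose that the theorem is false. Then there is a sequence of programs and procedures with $h/n\to0$ and a loss of $o(hn)$ at every pair of reports. For each pair, let $x(g)$ be the expected fraction of group $g$ that lands in the three blocks. We pass to a subsequence on which these finitely many numbers converge, and work with their limits.

The quantity $(n+1-t_f)/n$ lies between $1-5h/n$ and 1 for a flight in the three blocks, and is 0 at time $n+1$. In the limit, therefore, strategy-proofness and individual rationality hold exactly for the utilities $\sum_gw_gx(g)$. Moreover, $\sum_gx(g)$ equals the largest number of groups that can land. Blocks II and III together hold three groups.

- *At $(A_3,B_3)$, airline $A$ has utility at most 1.*

At $(A_3^*,B_0)$, individual rationality gives $x(a_1)=1$, so $x(b_3)=0$. Five groups can land, so all of $A$'s groups do. Since $A_3$ can report $A_3^*$, all of $A$'s groups also land at $(A_3,B_0)$, and $x(b_3)=0$ there.

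Since $B_0$ can report $B_3$, we have $x(b_3)=0$ at $(A_3,B_3)$. Individual rationality for $B_3$ now requires $x(b_1)=x(b_2)=1$. This leaves room for only one group of $A$.

- *At $(A_2,B_3)$, two groups of $A$ land.*

Let $i\in\{1,2\}$. At $(A_2^*,B_i)$ we again have $x(a_1)=1$ and $x(b_3)=0$. Four groups can land, so $x(a_2)=1$. Since $A_2$ can report $A_2^*$, both of its groups land at $(A_2,B_i)$, where consequently $x(b_i)+x(b_3)\le1$. Since $B_i$ can report $B_3$, this inequality also holds at $(A_2,B_3)$.

At $(A_2,B_3^*)$, all three available groups land. Thus $B_3$ can secure utility 3, and at $(A_2,B_3)$ we have

$$3\le x(b_1)+x(b_2)+3x(b_3)\le2+x(b_3).$$

Hence $x(b_3)=1$ and $x(b_1)=x(b_2)=0$. Three groups can land, so $x(a_1)=x(a_2)=1$.

Against $B_3$, type $A_3$ therefore gains by reporting $A_2$, which is a contradiction. □

### 4.2. Ownership in Every Outcome

Under an ex post guarantee, a flight that passes on an open slot cannot have its gain offset by a delay in some other outcome. We show that the resulting bargaining problems compound along the program. The effect resembles the failure of large agreements studied by Mailath and Postlewaite [7].

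THEOREM 4.2: There is a constant $C$ with the following property. For every $N\ge1$ there is a finite family of instances with $n=25N+1$, $k=3$, and one canceled flight, such that:

1. in every instance $\Delta=n-1$, and these savings are attained by a schedule that makes no airline worse off;
2. every strategy-proof, ex post individually rational procedure saves at most $C$ on average over the family.

PROOF: Slot 1 is open. The other slots form $N$ *stages* of 25 slots each. Within a stage we number the slots $1,\dots,25$, call the preceding slot 0, and measure times and costs on this local scale.

Each stage has its own airlines. Airline $P$ owns slots 2 and 3 and has two flights. Airline $Q$ owns slots 1, 4, and 5 and has three flights. We call these five flights the *main flights*. Each slot $j\in\{6,\dots,25\}$ belongs to a *connector*, which is a single-flight airline with ready time $j-1$ and weight 1. Table 2 lists the types of $P$ and $Q$.

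| Type | Ready times | Weights | Baseline cost |
|---|---|---|---|
| $P_1$ | (1, 3) | (1, 3) | 11 |
| $P_2$ | (1, 2) | (1, 1) | 5 |
| $P_3$ | (1, 2) | (1, 3) | 9 |
| $Q_1$ | (0, 2, 4) | (11, 10, 3) | 66 |
| $Q_2$ | (1, 4, 0) | (6, 2, 1) | 19 |
| $Q_3$ | (0, 2, 0) | (21, 20, 13) | 166 |
| $Q_4$ | (0, 2, 0) | (11, 10, 3) | 66 |

**Table 2.** Types used in Theorem 4.2.

An instance assigns to each stage one of the seven pairs in

$$\Pi=\{P_1Q_1,\ P_1Q_3,\ P_2Q_2,\ P_2Q_3,\ P_2Q_4,\ P_3Q_1,\ P_3Q_4\}.$$

Write $p=(p_1,p_2)$ and $q=(q_1,q_2,q_3)$ for the landing times of the main flights. Every type of $Q$ has baseline $q=(1,4,5)$. We say that a stage is *entered* if a main flight takes slot 0, and *completed* if the main flights occupy slots $0,\dots,4$.

Every stage can be completed without harming either airline:

- for $P_2Q_2$, use $p=(2,3)$ and $q=(1,4,0)$;
- for pairs containing $P_3$, use $p=(1,2)$ and $q=(0,3,4)$;
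- for the other pairs, use $p=(1,3)$ and $q=(0,2,4)$.

Moving every connector up by one slot then gives a schedule on the first $n-1$ slots. This proves part 1.

For part 2, fix a procedure. Ex post individual rationality has the following consequences. Type $P_1$ receives $(1,3)$ or $(2,3)$, and type $P_3$ receives $(1,2)$ or $(3,2)$. For all types, $p_1+p_2\le5$. Dividing each baseline cost by the smallest weight shows that no main flight lands after slot 22. No connector lands after its own slot. We proceed in four steps.

- *If a stage is not entered, then $q=(1,4,5)$, airline $P$ holds slots 2 and 3, and the stage saves nothing.*

The main flights occupy distinct slots numbered at least 1. Since $p_1+p_2\le5$, we have

$$q_1\ge1,\qquad q_1+q_2\ge5,\qquad q_1+q_2+q_3\ge10.$$

The weights of $Q$ are positive and strictly decreasing, so its cost is a positive combination of these three sums. The baseline attains all three bounds. Individual rationality thus forces $q=(1,4,5)$, which leaves slots 2 and 3 for $P$. Since slot 5 is occupied, no connector can move.

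- *If stage $i+1$ is entered, then stage $i$ is completed.*

Slot 25 of stage $i$ is taken by a flight of the next stage, so its connector lands at 24. Continuing backward, the connectors occupy slots $5,\dots,24$. The main flights land no later than slot 22, so they occupy $0,\dots,4$.

- *No lotteries over completed, ex post individually rational placements, one for each pair in $\Pi$, deter all misreports within $\Pi$ by the types $P_2$, $Q_3$, and $Q_4$.*

Suppose that such lotteries exist. In a completed placement the five times sum to 10.

At $P_1Q_1$, the ready times force $q=(0,2,4)$, which costs type $Q_3$ exactly 92. Since $Q_3$ can report $Q_1$, its expected cost at $P_1Q_3$ is at most 92. At that pair, $p=(1,3)$ costs $Q_3$ at least 92. The alternative $p=(2,3)$ forces $q_2=4$ and costs $Q_3$ at least 93. Hence $p=(1,3)$ with certainty. Since $P_2$ can report $P_1$, we have $\mathbb E(p_1+p_2)\le4$ at $P_2Q_3$, and so

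$$\mathbb E(q_1+q_2+q_3)\ge6\qquad\text{at }P_2Q_3. \tag{9}$$

At $P_2Q_2$, the ready times force $q_3=0$ and $q_2=4$. If $q_1\ge2$, the cost to $Q_2$ would be at least $20>19$. Thus $q=(1,4,0)$. Since $Q_3$ can report $Q_2$,

$$\mathbb E(21q_1+20q_2+13q_3)\le101\qquad\text{at }P_2Q_3. \tag{10}$$

Subtracting ten times (9) from (10) gives

$$\mathbb E(11q_1+10q_2+3q_3)\le41\qquad\text{at }P_2Q_3. \tag{11}$$

At $P_3Q_1$, the ready times force $q_1=0$, $q_3=4$, and $q_2\le3$. This costs type $Q_4$ at most 42, which therefore bounds its expected cost at $P_3Q_4$. At that pair, $p=(1,2)$ costs $Q_4$ at least 42, and $p=(3,2)$ costs it at least 43. Hence $p=(1,2)$ with certainty.

Since $P_2$ can report $P_3$, we have $\mathbb E(p_1+p_2)\le3$ at $P_2Q_4$. Thus $p=(1,2)$ there as well, and $Q_4$ has cost at least 42. By (11), it would do better to report $Q_3$. This is a contradiction.

- *The probability of entry, averaged over the family, decays geometrically.*

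Consider a linear program with a variable $y(\pi,\omega)\ge0$ for each $\pi\in\Pi$ and each entered placement $\omega$ of the main flights that is feasible and ex post individually rational at $\pi$. Let $\alpha(\pi)=\sum_\omega y(\pi,\omega)$, and let $\beta(\pi)$ be the same sum over completed placements.

Let $g_\theta(\omega)$ be the baseline cost of type $\theta$ minus its cost at $\omega$. For each misreport considered in the previous step, by which type $\theta$ changes $\pi$ to $\pi'$, impose

$$\sum_\omega g_\theta(\omega)\,y(\pi,\omega)\ \ge\ \sum_\omega g_\theta(\omega)\,y(\pi',\omega). \tag{12}$$

Maximize $\frac17\sum_\pi\beta(\pi)$ subject to (12) and $\alpha(\pi)\le1$. The feasible set is nonempty and compact. By the previous step, the optimal value is some $\gamma<1$.

Only the constraints $\alpha(\pi)\le1$ have a nonzero right side. Linear programming duality therefore gives numbers $\nu(\pi)\ge0$ with sum $\gamma$ such that

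$$\tfrac17\sum_\pi\beta(\pi)\le\sum_\pi\nu(\pi)\,\alpha(\pi) \tag{13}$$

for every $y\ge0$ that satisfies (12).

Now fix the reports outside stage $i$, and let $y(\pi,\omega)$ be the probability that the procedure selects $\omega$ in stage $i$ when that stage reports $\pi$. By the first step, placements that are not entered give zero gain to $P_2$, $Q_3$, and $Q_4$, whatever they report. Strategy-proofness thus implies (12), and (13) applies.

Average the probability that stage $i$ is entered over all reports of stages $1,\dots,i-1$. Let $\rho_i$ be the maximum of this average over the reports of stages $i,\dots,N$. By the second step, the probability that stage $i+1$ is entered is at most $\beta(\pi)$. Averaging (13) over the earlier stages gives $\rho_{i+1}\le\gamma\rho_i$. Hence $\rho_i\le\gamma^{i-1}$.

An entered stage saves at most 25, since its flights can do no better than slots $0,\dots,24$. Any other stage saves nothing. The average savings are therefore at most $C=25/(1-\gamma)$. □

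### 4.3. Implications

**Richer Forms of Bartering.** Theorems 4.1 and 4.2 place no restriction on the mediator. They cover conditional offers, alternative objectives, and multi-slot trades as proposed in [14], whenever airlines have dominant strategies and no money changes hands. They also cover airlines that can understate ready times, since this only adds incentive constraints.

The same is true if airlines may substitute after the exchange. Given such a procedure, let the mediator carry out the best substitution for each reported type. A truthful airline is unaffected, and a misreporting airline gains no advantage. The result is a strategy-proof procedure with binding assignments, to which the theorems apply.

**The Meaning of Ownership.** On the instances of Theorem 4.2, an ex post guarantee limits the average savings to a constant. The procedure of Theorem 3.4 saves at least $(n-1)/54$ on each of them. With binding assignments and no understated ready times, it is thus the form of the ownership guarantee that decides whether a fixed share of Compression's savings can be obtained truthfully.

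**Remaining Questions.** These are worst-case results. We have not computed $c$ or $C$, and the additive bound of Theorem 3.3 is informative only when $G^t$ is typically larger than $3k$. We do not know whether the factor $\log k$ in Theorem 3.4 is necessary. Nor do we know whether comparable guarantees are possible with nonlinear costs, or with substitution after the lottery.
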